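# Dimension Thresholds for the Capture of Planted Pseudo-cliques in Random Dot Product Graphs by the Variational Graph Auto-Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** One extra dimension lets the Adjacency Spectral Embedding (ASE) of a $d$-dimensional random dot product graph separate a planted pseudo-clique of size $\sqrt n\ll\alpha\ll n$ from the other vertices. We ask how many dimensions the Variational Graph Auto-Encoder (VGAE) needs. For edge probabilities bounded away from 0 and 1, no fixed number suffices unless the background is a stochastic blockmodel: every vertex is embedded within $O(\sqrt{\log n/n}+\alpha/n)$ of a smooth function of its unplanted latent position. For blockmodels this conclusion fails. For a class of mixed membership models and bounded embeddings, we show that the required dimension has exact order $\log^{d-1}(n/\alpha)$. The fixed-dimension result rests on a theorem of independent interest: the kernel $1/(1+e^{-z^\top z'})$ is not positive semidefinite on any infinite subset of a Euclidean space.

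## 1 Introduction

Network inference often begins with a low-dimensional embedding, so it matters which structures an embedding retains. A planted dense subgraph is a standard test case, and spectral methods find planted cliques down to size of order $\sqrt n$ [2]. Qi and Lyzinski [1] plant a *pseudo-clique* in a random dot product graph (RDPG) [3, 4] by appending one column to its latent positions. They prove that the $d$-dimensional ASE and the Graph Encoder Embedding barely move, and they leave the corresponding theory for the VGAE [5] open.

Their experiments contain an unexplained contrast. For a pseudo-clique of size $\sqrt n$, raising the embedding dimension from 2 to the true value 3 lifts the mean average precision of ASE from 0.046 to 0.731. For the auto-encoder it goes from 0.063 to 0.046 [1, Table 1]. This suggests our question: *how many dimensions must the VGAE have before it spends one on the pseudo-clique?*

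We show that, outside blockmodels, the sigmoid decoder always has a better use for one more dimension. Consequently, no fixed dimension separates a pseudo-clique of sublinear size (Theorems 1–3). In a class of mixed membership models, dimension $r$ suffices once $\alpha/n$ exceeds the $r$-th eigenvalue of the logit kernel, and not before, up to powers of $\log(n/\alpha)$ (Theorem 4).

The closest earlier work is by Davison and Austern [6] and Davison [7]. They prove that bounded inner-product embeddings trained with the logistic loss converge to the minimizer of a population risk, and [7] shows that this minimizer has finite rank for blockmodels. Their guarantees are averages over vertices or pairs, and do not say where a set of $o(n)$ vertices is placed. Theorem 1 controls every row, with no boundedness or uniqueness assumption. Priebe et al. [8] compare ASE with graph convolutional networks, and Klepper and von Luxburg [9] study the range of the encoder. Chanpuriya et al. [10] show that a logistic link can reduce the dimension needed to represent a graph; here it has the opposite effect. Sigmoid kernels are known to be indefinite on spheres [11], but we need this on a set chosen by the optimizer, about which nothing is known in advance.

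**Notation:** $M_i$ is the $i$-th row of $M$, written as a column. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_{2\to\infty}=\max_i\|M_i\|$. The sigmoid $\sigma(t)=1/(1+e^{-t})$ and its inverse, logit, act entrywise. PSD means positive semidefinite, $W_1$ is the Wasserstein-1 distance, and w.h.p. means with probability tending to one. Positive constants $c,C$ may change from line to line.

## 2 Pseudo-clique capture in RDPGs

We work throughout with a dense background.

**Assumption 1.** $F$ is a distribution on $\mathbb R^d$ with support $\mathcal X$, and for some $\tau>0$ we have $\tau\le x^\top y\le1-\tau$ for all $x,y\in\mathcal X$.

**Definition 1** (Planted pseudo-clique [1]). Let $X$ have i.i.d. rows $X_1,\dots,X_n\sim F$, and let $P=XX^\top$. Fix $\mathcal C\subset[n]$ of size $\alpha$, and set
$$w_i=\sqrt{1-\|X_i\|^2},\qquad v_i=w_i\,1\{i\in\mathcal C\}.$$
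Given $X$, the symmetric hollow matrix $A$ has independent entries $A_{ij}\sim\text{Bernoulli}(P_{ij}+v_iv_j)$ for $i<j$.

For an embedding $Y$ with $n$ rows, we compare the weighted centroid of the pseudo-clique with that of the whole graph:
$$\operatorname{sep}(Y)=\Big\|\frac1\alpha\sum_{i\in\mathcal C}w_iY_i-\frac1n\sum_{i=1}^nw_iY_i\Big\|.$$
This is rotation invariant. As $\alpha\to\infty$, it tends to zero for the unplanted positions $X$.

**Remark 1.** Let $\widehat X$ be the $(d+1)$-dimensional ASE, and let $\sqrt n\ll\alpha\ll n$. By Weyl's inequality, w.h.p.
$$\|\widehat X\widehat X^\top-P-vv^\top\|\le4\|A-P-vv^\top\|=O(\sqrt n).$$
Evaluating the quadratic forms at $v/\alpha-w/n$ gives $\operatorname{sep}(\widehat X)\to\mathbb Ew_1^2\ge\tau$ in probability.

The VGAE uses the logistic loss $\ell(a,t)=\log(1+e^t)-at$.

**Definition 2** (VGAE [5]). For $\mu\in\mathbb R^{n\times r}$ and $s\in(0,\infty)^{n\times r}$, let $Z_i\sim N(\mu_i,\operatorname{diag}(s_i^2))$ be independent. The negative variational lower bound, with sigmoid decoder and standard Gaussian prior, is
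$$\mathcal L(\mu,s)=\sum_{i<j}\mathbb E_Z\,\ell(A_{ij},Z_i^\top Z_j)+\frac12\sum_{i,l}\big(\mu_{il}^2+s_{il}^2-1-\log s_{il}^2\big).$$
We write $\mu=\text{VGAE}(A,r)$ if $(\mu,s)$ is any minimizer of $\mathcal L$. We write $\mu=\text{VGAE}(A,r,B)$ if it is any minimizer subject to $\|\mu\|_{2\to\infty}\le B$.

**Remark 2.** In [1, 5], the featureless encoder outputs $[\mu,\log s]=\tilde A\,\mathrm{ReLU}(\tilde AW^{(0)})W^{(1)}$, where $\tilde A$ is the degree-normalized $A+I$. If $\alpha\le n/4$ and the hidden width is at least $4r$, then w.h.p. every $(\mu,s)$ is attainable (Appendix A.6). Optimizing the weights then gives exactly $\text{VGAE}(A,r)$.

### 2.1 Capture in a fixed dimension

Our first result holds however large the fixed dimension is.

**Theorem 1.** *Suppose $\mathcal X$ is infinite, and fix $r\ge1$. There are $c,C>0$, depending only on $F$ and $r$, such that if $\alpha\le cn$, the following holds w.h.p. Let $(\mu,s)$ be any stationary point of $\mathcal L$ with $\mathcal L(\mu,s)\le\min\mathcal L+cn^2$. Then there is a smooth map $\psi$ from the unit ball of $\mathbb R^d$ to $\mathbb R^r$ such that*
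$$\|\mu_i-\psi(X_i)\|\le C\Big(\sqrt{\frac{\log n}{n}}+\frac\alpha n\,1\{i\in\mathcal C\}\Big)\qquad\text{for all }i\in[n].$$
*The map $\psi$ and its derivatives of each order are bounded by constants depending only on $F$, $r$ and the order. In particular, if $1\ll\alpha\ll n$, then $\operatorname{sep}(\mathrm{VGAE}(A,r))\to0$ in probability.*

Thus each pseudo-clique vertex is placed next to the ordinary vertices with similar unplanted positions. For ASE this happens because the dimension is too small, and one more dimension repairs it. For the VGAE no fixed number does.

To see why, consider the population risk
$$\Lambda(z)=\iint\ell\big(x^\top y,\,z(x)^\top z(y)\big)\,dF(x)\,dF(y),\qquad z\in L^1(F;\mathbb R^r).$$
If a minimizer left a dimension unused, then $\sigma(z(x)^\top z(y))-x^\top y$ would be a PSD kernel. This is the familiar optimality certificate for rank-deficient factorizations [12]. The next theorem shows that it cannot hold.

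**Theorem 2.** *For every infinite set $S\subset\mathbb R^r$ there are $z_1,\dots,z_N\in S$ such that the matrix $(\sigma(z_i^\top z_j))_{i,j}$ has a negative eigenvalue.*

**Remark 3.** If $\alpha=o(n)$ and the minimizer of $\Lambda$ is unique up to rotation, Theorem 1 takes the form used in [1]. The VGAEs of $A$ and of a clean graph with the same $X$ are then within $o_P(1)$ in $\|\cdot\|_{2\to\infty}$ after a rotation.

Finite $\mathcal X$ corresponds to a stochastic blockmodel, and there we have a converse.

**Theorem 3.** *Suppose $F$ consists of $m$ atoms, each of mass at least $\pi_0$. Fix $r\ge m+1$ and $B$ with $B^2\ge1+1/(\tau\pi_0^2)$. If $\sqrt{n\log n}\ll\alpha\ll n$, then w.h.p.*
$$\operatorname{sep}(\mathrm{VGAE}(A,r,B))\ge\tau^2/(5B).$$

If the conclusion of Theorem 1 held for such $F$ and $r$, then $\text{VGAE}(A,r)$ would have bounded rows. It would therefore be a $\text{VGAE}(A,r,B)$ for a large fixed $B$, with vanishing separation, contradicting Theorem 3. So the conclusion of Theorem 1 holds for every $r$ *if and only if* the background is not a blockmodel.

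### 2.2 Capture in a growing dimension

We next determine the required dimension in a family that the decoder can approximate arbitrarily well.

**Assumption 2.** $X_i=(\sqrt p,\tilde X_i)$, where $1/2\le p<1$ and $\tilde X_i\in\mathbb R^k$ with $k=d-1\ge1$. Moreover, $\|\tilde X_i\|^2\le\rho<1-p$, and $\tilde X_i$ has a density that is bounded away from zero on some cube.

An example is the mixed membership blockmodel with $d$ communities and Dirichlet memberships, whose within- and between-community probabilities satisfy $1>a>b\ge 0$ and $(a+(d-1)b)/d\ge1/2$. Under Assumption 2 the kernel $\operatorname{logit}(x^\top y)$ is PSD. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues on $L^2(F)$.

**Theorem 4.** *Under Assumption 2, fix $B$ with $B^2\ge1+\operatorname{logit}(p+\rho)$. Let $r=r(n)$ and $\alpha$ satisfy $\sqrt{nr\log n}\ll\alpha\ll n$, and let $\mu=\mathrm{VGAE}(A,r,B)$.*

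*i. If $n\lambda_r\ge\alpha\log^{4k}(n/\alpha)$, then $\operatorname{sep}(\mu)\to0$ in probability.*

*ii. If $n\lambda_r\le\alpha\log^{-k}(n/\alpha)$, then $\operatorname{sep}(\mu)\ge\tau^2/(5B)$ w.h.p.*

*Moreover, $e^{-Cj^{1/k}}\le\lambda_j\le Ce^{-cj^{1/k}}$. Hence there are $c,C>0$ such that case i holds for $r\le c\log^{d-1}(n/\alpha)$, and case ii holds for $r\ge C\log^{d-1}(n/\alpha)$.*

For $\alpha=n^{3/4}$, for instance, $d+1$ dimensions suffice for ASE, whereas the VGAE needs order $\log^{d-1}n$.

## 3 Conclusion

The VGAE spends its dimensions undoing the curvature of the sigmoid, and only for blockmodels does this task end in finite dimension. Viewed as robustness, Theorem 1 says that overestimating a fixed dimension does not expose the VGAE to pseudo-clique contamination.

The results have several limits. They concern the geometry of the embedding, and do not exclude tests that exploit the displacement of order $\alpha/n$. They concern optima of the unweighted objective, not training dynamics. They agree with the experiments in [1], but Assumption 1 covers the Dirichlet design used there only after its boundary is trimmed. We have not determined the growth rate outside Assumption 2, or without the bound $B$.

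## Appendix

Constants may depend on $F$ and $B$. They depend on $r$ only when $r$ is fixed.

### A.1 Preliminaries

For $a\in[0,1]$, the function $\ell(a,\cdot)$ is nonnegative, convex and 1-Lipschitz, with second derivative $\sigma'\le1/4$. For $a\in[\tau,1-\tau]$ we have $\ell(a,t)\ge\tau|t|$. Put
$$L_Q(\Theta)=\tfrac12\sum_{i,j}\ell(Q_{ij},\Theta_{ij}),\qquad\text{so that}\qquad L_A(\Theta)=L_P(\Theta)-\tfrac12\langle A-P,\Theta\rangle.$$
Jensen's inequality and $\ell(0,t)\le t+\log2$ for $t\ge0$ give the first bound below. The second holds when $\|\mu\|_{2\to\infty}\le B$, because $s\equiv1/n$ then gives $\operatorname{Var}(Z_i^\top Z_j)\le2B^2n^{-2}+rn^{-4}$.
$$\mathcal L(\mu,s)\ge L_A(\mu\mu^\top)-n,\qquad \mathcal L(\mu,1/n)\le L_A(\mu\mu^\top)+Cnr\log n.\tag{1}$$
Call a matrix *feasible* if it is PSD, has rank at most $r$, and has diagonal entries at most $B^2$. By (1), $\mu=\text{VGAE}(A,r,B)$ satisfies
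$$L_A(\mu\mu^\top)\le L_A(\Theta')+Cnr\log n\qquad\text{for every feasible }\Theta'.\tag{2}$$

Let $E=A-P-vv^\top$. W.h.p., simultaneously for all smooth $f$ on $[-2,2]^{d+1}$,
$$\|E\|\le C\sqrt n,\qquad\max_i\Big|\sum_jE_{ij}f(X_j,v_j)\Big|\le C\|f\|_{C^{d+3}}\sqrt{n\log n}.\tag{3}$$
The first bound is standard [13]. For the second, Hoeffding's inequality and a union bound give the estimate $C\sqrt{n\log(n(1+\|\omega\|))}$ for all rows and all Fourier modes $\omega\in\mathbb Z^{d+1}$ on $[-\pi,\pi]^{d+1}$. Multiply $f$ by a fixed cutoff equal to 1 on the unit ball. The product has Fourier coefficients at most $C\|f\|_{C^{d+3}}(1+\|\omega\|)^{-d-3}$, and summing proves (3). We work on this event, where $\|A-P\|\le\alpha+C\sqrt n$.

### A.2 Proof of Theorem 1

We use Theorem 2, which is proved independently in A.3.

#### A.2.1 The background occupies every dimension

**Lemma 1.** *If $\mathcal X$ is infinite, no minimizer of $\Lambda$ takes its values in a hyperplane $u^\perp$.*

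*Proof.* Suppose that $z$ does, with $\|u\|=1$. For bounded measurable $g$, differentiating $\Lambda(z+\sqrt t\,gu)$ at $t=0^+$ gives
$$\iint\big[\sigma(z(x)^\top z(y))-x^\top y\big]g(x)g(y)\,dF\,dF\ge0.$$
Let $\Gamma$ be the support of the law of $(X_1,z(X_1))$. Take $g(x)$ to be a linear combination of normalized indicators that $(x,z(x))$ lies in small balls around points of $\Gamma$. As the balls shrink, we find that the continuous kernel $\sigma(z^\top z')-x^\top x'$ is PSD on $\Gamma$.

Hence $\sigma(z^\top z')$ is PSD on the $z$-projection of $\Gamma$, which is therefore finite by Theorem 2. For two points $(x,z),(x',z)\in\Gamma$, the coefficients $(1,-1)$ give $-\|x-x'\|^2\ge0$. So $\Gamma$ is finite, and so is $\mathcal X$, a contradiction. ∎

**Lemma 2.** *There is $\eta=\eta(F,r)\in(0,1)$ with the following deterministic property. Suppose that $n\ge1/\eta$, that the empirical law of $X_1,\dots,X_n\in\mathcal X$ is within $\eta$ of $F$ in $W_1$, that $\|A-P\|\le\eta n$, and that $\mathcal L(\mu,s)\le\min\mathcal L+\eta n^2$. Then $J=\{j:\|\mu_j\|\le1/\eta\}$ satisfies*
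$$\sum_{j\in J}|u^\top\mu_j|\ge\eta n\qquad\text{for all unit vectors }u.\tag{4}$$

*Proof.* Otherwise take counterexamples with $\eta\to0$ and $u\to u_0$. Continuous maps are dense in $L^1(F;\mathbb R^r)$, and $\Lambda$ is continuous there. Comparing through (1) with the embeddings $(z(X_i))_i$ for continuous $z$, we obtain
$$\limsup 2n^{-2}L_A(\mu\mu^\top)\le\inf\Lambda\le\log2.\tag{5}$$

Cover $\mathbb R^r$ by finitely many cones, within each of which $z^\top z'\ge\|z\|\|z'\|/2$. Suppose $\delta n$ rows in one cone have norm at least $T$. They span at least $\tau\delta^2n^2-o(n^2)$ ordered nonadjacent pairs, each of loss at least $T^2/2$. For fixed $T$, (5) gives $\tau\delta^2T^2\le2\log2+o(1)$. So the empirical laws of $(X_i,\mu_i)$ are tight. Let $\nu$ be a subsequential limit; its first marginal is $F$.

Let $\chi:\mathbb R^r\to[0,1]$ be continuous with compact support. Multiplying the $(i,j)$ term of $L_A$ by $\chi(\mu_i)\chi(\mu_j)$ can only decrease it. Replacing $A$ by $P$ then changes the sum by at most
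$$\|A-P\|\sum_i\chi(\mu_i)^2\|\mu_i\|^2=o(n^2).$$
Pass to the limit and let $\chi\uparrow1$. This gives $\iint\ell(x^\top x',z^\top z')\,d\nu\,d\nu\le\inf\Lambda$. The failure of (4) likewise gives $u_0^\top z=0$ almost everywhere for $\nu$.

Since $\ell\ge\tau|z^\top z'|$, restricting to each cone shows that $z$ is $\nu$-integrable. By Jensen's inequality, $\bar z(x)=\mathbb E_\nu[z\mid x]$ minimizes $\Lambda$. It takes values in $u_0^\perp$, contradicting Lemma 1. ∎

For $c\le\eta/2$, the hypotheses of Lemma 2 hold w.h.p. for all the points $(\mu,s)$ in Theorem 1. Fix one of them.

#### A.2.2 Bounding the rows

Write $Z_i=\mu_i+s_i\circ\xi_i$ with standard Gaussian $\xi_i$. Stationarity and Gaussian integration by parts give
$$\mu_i=\sum_{j\ne i}\mathbb E\big[(A_{ij}-\sigma(Z_i^\top Z_j))Z_j\big],\qquad s_{il}^{-2}=1+\sum_{j\ne i}\mathbb E\big[\sigma'(Z_i^\top Z_j)Z_{jl}^2\big].\tag{6}$$
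In particular $s\le1$. Also $\|\mu\|_F^2\le2\mathcal L\le Cn^2$.

The objective is convex in the single row $(\mu_i,s_i)$, so this row is optimal given the others. At $\mu_i=0$ and $s_i\equiv1/n$, the terms involving $i$ sum to at most
$$n\log2+\frac1{8n^2}\sum_{j\ne i}\mathbb E\|Z_j\|^2+r\log n\le Cn.$$
By Jensen's inequality, every row therefore satisfies
$$\|\mu_i\|\le C\sqrt n,\qquad\sum_j\ell(A_{ij},\mu_i^\top\mu_j)\le C_1n.\tag{7}$$

For $I\supseteq J$, let $\mu^I$ be $\mu$ with the rows outside $I$ set to zero. Keeping only $j\in I$ in (7) and using (4) gives
$$C_1n\ge\|\mu_i\|\Big(\tau\eta n-\big\|((A-P)\mu^I)_i\big\|\Big).$$
Put $B_1=\max\{1/\eta,\,2C_1/(\tau\eta)\}$ and $G=\{i:\|\mu_i\|\le B_1\}\supseteq J$. Take the constant $c$ of the theorem to be at most $\tau\eta/(4B_1)$. For $I\in\{J,G\}$, the rows of $vv^\top\mu^I$ then have norm at most $\tau\eta n/4$. Hence
$$\|(E\mu^I)_i\|\le\tau\eta n/4\quad\Longrightarrow\quad i\in G.\tag{8}$$
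Since $\|E\mu^J\|_F^2\le Cn^2$, only $O(1)$ vertices lie outside $G$.

#### A.2.3 Solving the stationarity equations

Let $i\in G$ and $j\in J\setminus\{i\}$. The event $\{\|\xi_i\|\le1,\ \|\xi_j\|\le1,\ \xi_{jl}\mu_{jl}\ge0\}$ has probability bounded below. On it, $\sigma'(Z_i^\top Z_j)Z_{jl}^2\ge c\mu_{jl}^2$. So (4) and (6) give $s_{il}\le Cn^{-1/2}$ for $i\in G$.

In the first equation of (6), replacing $Z$ by $\mu$ for $i,j\in G$ costs $O(n^{-1/2})$ per term. By (7), the terms with $j\notin G$ contribute $O(\sqrt n)$ in total. Define
$$\Phi(z)=\frac1n\sum_{j\in G}\sigma(z^\top\mu_j)\mu_j,\qquad N=\frac1n(\mu^G)^\top X,\qquad b=\frac1n(\mu^G)^\top v.$$
Then $\|N\|\le B_1$, $\|b\|\le B_1\alpha/n$, and for $i\in G$,
$$\Phi(\mu_i)=NX_i+v_ib+n^{-1}(E\mu^G)_i+O(n^{-1/2}).$$

The Jacobian of $\Phi$ is PSD everywhere. By (4), it is at least $cI$ on the ball of radius $B_1+1$. Add to $\Phi$ the gradient of a fixed smooth convex function that vanishes for $\|z\|\le B_1$ and has Hessian at least $I$ for $\|z\|\ge B_1+1$. The resulting map $\tilde\Phi$ has Jacobian at least $cI$ everywhere, so it is a diffeomorphism of $\mathbb R^r$ with $C$-Lipschitz inverse.

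Set $\Psi(x,t)=\tilde\Phi^{-1}(Nx+tb)$. On $[-2,2]^{d+1}$, this map and its derivatives of each order are bounded by constants. Let $Y$ have rows $\Psi(X_i,v_i)$. Then
$$\|\mu_i-Y_i\|\le Cn^{-1}\|(E\mu^G)_i\|+Cn^{-1/2}\qquad(i\in G).\tag{9}$$
Summing squares and using $|G^c|=O(1)$ gives $\|\mu^G-Y\|_F\le C$. By (3), for every $i$,
$$\|(E\mu^G)_i\|\le\|(EY)_i\|+\|E\|\,\|\mu^G-Y\|_F\le C\sqrt{n\log n}.$$
Now (8) gives $G=[n]$, and (9) gives the stated bound with $\psi=\Psi(\cdot,0)$.

The map $x\mapsto\sqrt{1-\|x\|^2}\,\psi(x)$ is $C$-Lipschitz on $\mathcal X$. When $\alpha\to\infty$, the empirical laws of the $X_i$ over $\mathcal C$ and over $[n]$ both converge to $F$ in $W_1$. This proves the claim about separation. ∎

For Remark 3, we have $2n^{-2}L_A(\mu\mu^\top)=\Lambda(\psi)+o_P(1)$ when $\alpha=o(n)$, including $\alpha=0$. By (5) and the Arzelà–Ascoli theorem, the maps $\psi$ of exact minimizers approach the set of continuous minimizers of $\Lambda$, uniformly on $\mathcal X$.

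### A.3 Proof of Theorem 2

We use two standard facts [14]. The common zero set of any family of entire functions on $\mathbb C^r$ is an analytic set, and a compact analytic subset of $\mathbb C^r$ is finite.

Suppose that $\sigma(z^\top z')$ is PSD on $S$. Then it equals $\langle b(z),b(z')\rangle$ for a map $b$ from $S$ into a complex Hilbert space. Let $\phi(z)=(z^\beta/\sqrt{\beta!})_{\beta\in\mathbb N^r}$. This is an entire $\ell^2$-valued map with $\langle\phi(z),\phi(z')\rangle=e^{z^\top\bar z'}$.

Since $e^t-\sigma(t)=e^t\sigma(t)$, the Schur product theorem shows that $e^{z^\top z'}-\sigma(z^\top z')$ is PSD on $S$. So $\phi(z)\mapsto b(z)$, for $z\in S$, extends to a linear contraction $T$ on $\ell^2$. Thus $b=T\phi$ extends to an entire map on $\mathbb C^r$.

On $S\times S$ we have
$$\big(1+e^{z^\top\bar z'}\big)\big(1-\langle b(z),b(z')\rangle\big)=1.\tag{10}$$
This says that $1+e^{z^\top\bar z'}$ has the form of a complete Pick kernel [15], although we need nothing from that theory.

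Let $\mathcal V\supseteq S$ be the common zero set of all entire functions vanishing on $S$. The left side of (10) is entire in $z$ and conjugate-entire in $z'$. So (10) extends, one variable at a time, to $\mathcal V\times\mathcal V$. Taking $z=z'$ shows that $\|b(z)\|<1$ on $\mathcal V$. Therefore
$$\big|1+e^{z^\top\bar z'}\big|\le\frac1{1-\|b(z')\|}\qquad(z,z'\in\mathcal V).$$
In particular, $\sup_{z\in\mathcal V}\operatorname{Re}z^\top\bar z'<\infty$ for each $z'\in\mathcal V$.

Suppose $z_j\in\mathcal V$, with $\|z_j\|\to\infty$ and $z_j/\|z_j\|\to u$. Then $\operatorname{Re}u^\top\bar z'\le0$ for all $z'\in\mathcal V$. Taking $z'=z_j$, dividing by $\|z_j\|$ and passing to the limit gives $\|u\|^2\le0$, which is impossible. Hence $\mathcal V$ is compact, and so it is finite. Thus $S$ is finite. ∎

### A.4 Proof of Theorem 3

The following lemma, also used for Theorem 4, says that a spare dimension goes to the pseudo-clique.

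**Lemma 3.** *Let $\sqrt{nr\log n}\ll\alpha\ll n$, let $\mu=\mathrm{VGAE}(A,r,B)$, and put $\Theta=\mu\mu^\top$. Let $\Theta^0$ be PSD, with rank less than $r$ and diagonal entries at most $B^2-1$. Let $g\in[-1,1]^n$ satisfy $\|g-v\|=o_P(\sqrt\alpha)$. Both may be random. Suppose that*

*i. $|\langle\sigma(\Theta^0)-P,D\rangle|\le o_P(\alpha)\|D\|_F$ for $D=\Theta-\Theta^0$ and for $D=gg^\top$;*

*ii. $v^\top\Theta^0v/\alpha^2-w^\top\Theta^0w/n^2=o_P(1)$.*

*Then $\operatorname{sep}(\mu)\ge\tau^2/(5B)$ w.h.p.*

*Proof.* Both choices of $D$ have rank at most $2r$, so $|\langle E,D\rangle|\le C\sqrt{nr}\|D\|_F$. Taylor's theorem gives
$$2L_A(\Theta^0+D)-2L_A(\Theta^0)=-v^\top Dv+o_P(\alpha)\|D\|_F+\kappa\|D\|_F^2$$
for some $\kappa\in[c,1/8]$. For $D=gg^\top$, the right side is w.h.p. at most $-\frac34\|v\|^4\le-\frac34\tau^2\alpha^2$. Since $\Theta^0+gg^\top$ is feasible, (2) shows that $D=\Theta-\Theta^0$ satisfies
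$$\tfrac c2\|D\|_F^2+\tfrac12\tau^2\alpha^2\le v^\top Dv\le\alpha\|D\|_F.$$
Thus $\|D\|_F\le C\alpha$, and $w^\top Dw/n^2\to0$. Together with ii, this gives
$$\|\mu^\top v/\alpha\|^2-\|\mu^\top w/n\|^2\ge\tau^2/2-o_P(1).$$
Both vectors have norm at most $B$, so the left side is at most $2B\operatorname{sep}(\mu)$. ∎

For Theorem 3, let $\Pi$ be the orthogonal projection onto vectors that are constant on each of the $m$ blocks. Take $\Theta^0=\Pi\Theta\Pi$, which has rank at most $m$, and $g=v-\Pi v$. The entries of $\Pi v$ lie in $[0,C\alpha/n]$ w.h.p., so $g$ is admissible.

The inner products in i vanish, because $\sigma(\Theta^0)-P$ is block constant and $\Pi D\Pi=0$. Condition ii holds because the block proportions in $\mathcal C$ and in $[n]$ have the same limits.

It remains to bound the diagonal. Jensen's inequality and (2) with $\Theta'=0$ give
$$2L_P(\Theta^0)\le2L_P(\Theta)\le2L_A(\Theta)+nB^2\|A-P\|\le(\log2+o(1))n^2.$$
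A diagonal block of $\Theta^0$ with value $t$ contributes at least $\tau t(\pi_0-o_P(1))^2n^2$ to the left side. Hence $t\le1/(\tau\pi_0^2)\le B^2-1$ w.h.p., and Lemma 3 applies. ∎

### A.5 Proof of Theorem 4

Write $\epsilon=\alpha/n$, $h=\log(1/\epsilon)$, $\Theta=\mu\mu^\top$ and $\Theta^*=\operatorname{logit}P$.

#### A.5.1 The spectrum of the logit kernel

We have $\operatorname{logit}(x^\top y)=\sum_{q\ge0}c_q(\tilde x^\top\tilde y)^q$, where
$$c_0=\operatorname{logit}p\ge0,\qquad c_q=q^{-1}\big[(1-p)^{-q}-(-p)^{-q}\big]\quad(q\ge1).$$
For $q\ge1$ we have $0\le c_q\le2(1-p)^{-q}$, and $c_q\ge1$ when $q$ is odd. So the kernel equals $\langle\varphi(x),\varphi(y)\rangle$, where $\varphi$ consists of weighted monomials and $\|\varphi(x)\|^2\le B^2-1$.

Truncating at degree $q$ leaves at most $(q+1)^k$ features. The remainder is PSD and uniformly at most $C\gamma^q$, where $\gamma=\rho/(1-p)<1$. Hence $\sum_{j>(q+1)^k}\lambda_j\le C\gamma^q$, which gives the upper bound on $\lambda_j$.

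For the lower bound, the kernel dominates $\sum_\beta\tilde x^\beta\tilde y^\beta$ in the PSD order, where $\beta$ ranges over the $\lfloor(q+1)^k/2\rfloor$ elements of $\{0,\dots,q\}^k$ of odd total degree. The orthonormal Legendre polynomials of the cube in Assumption 2, with degree at most $q$ in each variable, have coefficients at most $e^{Cq}$. So any polynomial $f$ of such degrees has coefficient norm at most $e^{Cq}\|f\|_{L^2(F)}$. The Gram matrix of our monomials is therefore at least $e^{-Cq}I$, which gives $\lambda_j\ge e^{-Cj^{1/k}}$.

The operator $n^{-1}\sum_i\varphi(X_i)\otimes\varphi(X_i)$ has the same nonzero eigenvalues as $\Theta^*/n$. It is within $O_P(n^{-1/2})$ of its mean in Hilbert–Schmidt norm. By the Hoffman–Wielandt inequality,
$$\sum_j\big(\lambda_j(\Theta^*)-n\lambda_j\big)^2=O_P(n)=o_P(\alpha^2).\tag{11}$$
Finally, truncating at degree $\lceil Ch\rceil$ gives a feature matrix $V\in\mathbb R^{n\times R}$ with i.i.d. rows and
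$$R\le Ch^k,\quad\|V_i\|^2\le B^2-1,\quad\max_{i,j}|(VV^\top-\Theta^*)_{ij}|\le\epsilon^2,\quad\sum_{j>R}\lambda_j\le\epsilon^2.\tag{12}$$

#### A.5.2 Proof of part ii

Here $\sum_{j\ge r}\lambda_j^2\le R\lambda_r^2+\epsilon^4=o(\epsilon^2)$. Let $\Theta^0$ be the best rank $r-1$ approximation of $\Theta^*$. Then $0\preceq\Theta^0\preceq\Theta^*$, and (11) gives $\|\Theta^0-\Theta^*\|_F=o_P(\alpha)$.

Apply Lemma 3 with $g=v$. Condition i follows from $\sigma(\Theta^*)=P$. Condition ii holds for $\Theta^*$ by the law of large numbers for $w_i\varphi(X_i)$, and hence for $\Theta^0$.

#### A.5.3 Part i: bounding the weakest dimension

By (12), the hypothesis forces $r\le R$. Let $\theta$ be the $r$-th eigenvalue of $\Theta$. We only use (2), so we may rotate $\mu$ until its last column $y$ has $\|y\|^2=\theta$. Let $U$ consist of the first $r-1$ columns, padded with zeros to width $R$. Then $\Theta=UU^\top+yy^\top$. By (11) and (12), w.h.p.
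$$\Delta:=\|UU^\top-VV^\top\|_F\ge\lambda_r(VV^\top)\ge\alpha h^{4k}/2.$$
We claim that
$$\theta\ge c\Delta/R^2,\qquad\text{and hence}\qquad\theta\ge c\alpha h^{2k}.\tag{13}$$

Rotate $V$ so that $U^\top V$ is PSD, and put $H=V-U$. We use the following variant of an inequality from [16]:
$$\max\{\|HH^\top\|_F,\|HU^\top\|_F,\|HV^\top\|_F\}\le\sqrt2\,\|UU^\top-VV^\top\|_F.\tag{14}$$
To check it, put $\Sigma=U+V$. Then $2(VV^\top-UU^\top)=\Sigma H^\top+H\Sigma^\top$, and $H^\top\Sigma$ is symmetric. So $4\Delta^2\ge2\langle\Sigma^\top\Sigma,H^\top H\rangle$. Moreover, $\Sigma^\top\Sigma$ dominates each of $H^\top H$, $U^\top U$ and $V^\top V$.

We now build a random competitor. Let $\zeta$ be uniform on $\{\pm1\}^R$, and put $g=H\zeta$. Let $a_i=g_i^2/\|H_i\|^2$, with $a_i=1$ if $H_i=0$, and let $D=\operatorname{diag}(a_i)$. Then $0\le a_i\le R$, $\mathbb E_\zeta D=I$ and $\mathbb E_\zeta gg^\top=HH^\top$. Let $H'$ be $H$ with all but its first $r-1$ columns set to zero, so that $H'U^\top=HU^\top$. Define
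$$\Theta'=(U+tDH')(U+tDH')^\top+t\,gg^\top,\qquad 0<t\le\frac1{4B^2R}.$$
This matrix is feasible, since it is PSD of rank at most $r$ and
$$\Theta'_{ii}=(1-ta_i)\|U_i\|^2+ta_i\|V_i\|^2+t^2a_i^2\|H_i'\|^2\le B^2-ta_i+4B^2t^2a_i^2\le B^2.$$
Furthermore,
$$\Theta'-UU^\top=t\big(DHU^\top+UH^\top D+gg^\top\big)+t^2DH'H'^\top D.$$
The bracket has mean $VV^\top-UU^\top$. By (14), its Frobenius norm is at most $CR\Delta$, and that of the last term is at most $Ct^2R^2\Delta$.

The gradient of $2L_A$ at $UU^\top$ is $M+M'$, where $M=\sigma(UU^\top)-\sigma(VV^\top)$ and $M'=\sigma(VV^\top)-A$. All logits lie in $[-B^2,B^2]$. Together with (3) and (12), this gives
$$\|M\|_F\le\Delta,\qquad\langle M,VV^\top-UU^\top\rangle\le-c\Delta^2,\qquad\|M'\|\le C\alpha.$$
Since $\Theta'-UU^\top$ has rank at most $2R$, Taylor's theorem gives
$$2\,\mathbb E_\zeta L_A(\Theta')-2L_A(UU^\top)\le-ct\Delta^2+Ct^2R^2\Delta^2+Ct\alpha R^{3/2}\Delta.$$
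Take $t$ to be a small constant times $R^{-2}$. As $\Delta\gg\alpha R^{3/2}$, the right side is at most $-c\Delta^2/R^2$.

On the other hand, convexity gives $2L_A(\Theta)\ge2L_A(UU^\top)-(\Delta+C\alpha)\theta$. Combining these bounds with (2) yields
$$c\Delta^2/R^2\le C\Delta\theta+Cnr\log n.$$
Since $nr\log n\ll\alpha^2\ll\Delta^2/R^2$, this proves (13).

#### A.5.4 Part i: bounding the separation

For $x\in\mathcal X$, let $\psi(x)$ minimize $f_x(z)=\sum_j\ell(x^\top X_j,z^\top\mu_j)$ over the ball $\|z\|\le B$ in $\mathbb R^r$. On that ball,
$$f_x(z)-f_x(\psi(x))\ge c\|\mu(z-\psi(x))\|^2\ge c\theta\|z-\psi(x)\|^2.\tag{15}$$

Take any $S\subset[n]$ of size $\alpha$. Let $K$ have rows $\psi(X_i)-\mu_i$ for $i\in S$, and zero rows elsewhere. The Gram matrix of $\mu+K$ is feasible, and pairs inside $S$ contribute $O(\alpha^2)$ to the change in loss. So (2), (15) and $\|A-P\|\le C\alpha$ give
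$$-\alpha^2\le L_A\big((\mu+K)(\mu+K)^\top\big)-L_A(\Theta)\le-c\|K\mu^\top\|_F^2+C\alpha\sqrt r\,\|K\mu^\top\|_F+C\alpha^2.$$
Thus $\theta\|K\|_F^2\le\|K\mu^\top\|_F^2\le Cr\alpha^2$. By (13),
$$\frac1\alpha\sum_{i\in S}\|\mu_i-\psi(X_i)\|^2\le\frac{Cr\alpha}\theta\le Ch^{-k}.$$
This applies to $S=\mathcal C$, and averaging over all $S$ gives the same bound for the mean over $[n]$. It therefore suffices to show that $\operatorname{sep}(Y)\to0$, where $Y_i=\psi(X_i)$.

*Case 1: $\theta\ge nh^{-6k}$.* Adding (15) at $x$ and at $x'$ gives $c\|\mu(\psi(x)-\psi(x'))\|\le\|X(x-x')\|$. So $\psi$ is Lipschitz with constant $C\sqrt{n/\theta}\le Ch^{3k}$. The empirical laws of the $X_i$ over $\mathcal C$ and over $[n]$ are within $O_P(\alpha^{-1/(d+2)})$ in $W_1$, as one sees by counting points in a grid of that mesh. Since $\alpha\ge\sqrt n$, we get $\operatorname{sep}(Y)=o_P(1)$.

*Case 2: $\theta<nh^{-6k}$.* Pad $\mu$ to width $R$, rotate $V$ so that $\mu^\top V$ is PSD, and now put $H=V-\mu$. By (14) with $\mu$ in place of $U$, and by (13),
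$$\|HV^\top\|_F\le\sqrt2(\Delta+\theta)\le CR^2\theta.$$
Let $V_i'$ consist of the first $r$ coordinates of $V_i$. On $\|z\|\le B$, the quantity $f_{X_i}(z)-\sum_j\ell(P_{ij},\Theta^*_{ij})$ is within constant factors of $\|\mu z-\Theta_i^*\|^2$. Comparing the minimizer $Y_i$ with $V_i'$ and using (12) gives
$$\theta\|Y_i-V_i'\|^2\le C\|\mu V_i'-\Theta_i^*\|^2\le C\big(\|HV_i\|^2+\epsilon^4n\big).$$

Let $\Pi$ be the orthogonal projection onto the column space of $V$, which does not depend on the rotation. Then $\|HV_i\|^2\le\|HV^\top\|^2\,\Pi_{ii}$. The $\Pi_{ii}$ are exchangeable and sum to at most $R$, so their means over $\mathcal C$ and over $[n]$ are $O_P(R/n)$. The corresponding means of $\|Y_i-V_i'\|^2$ are therefore
$$O_P\big(R^5\theta/n+\epsilon^4n/\theta\big)=O_P(h^{-k}+\epsilon^3).$$
Hence $\operatorname{sep}(Y)\le\operatorname{sep}(V)+o_P(1)$. Finally, $\operatorname{sep}(V)=O_P(\alpha^{-1/2})$, because before rotation the vectors $w_iV_i$ are i.i.d. and bounded. ∎

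### A.6 Proof of Remark 2

We first show that $M=A+I$ is invertible w.h.p. Condition on $X$. The block $M_{\mathcal C,\mathcal C^c}$ has independent Bernoulli entries with parameters in $[\tau,1-\tau]$. A vector in a given subspace of dimension at most $\alpha$ is determined by $\alpha$ of its coordinates. So each row of this block lies in the span of the earlier rows with probability at most $(1-\tau)^{n-2\alpha}$, and the rows are linearly independent w.h.p.

Let the columns of $N$ be a basis of $\ker M_{\mathcal C,\mathcal C}$. Using only the edges meeting $\mathcal C$, choose $T\subset\mathcal C^c$ such that $N^\top M_{\mathcal C,T}$ is square and invertible. The principal submatrix on $\mathcal C\cup T$ is then invertible. Indeed, for a null vector $(a,b)$, multiplying the first block equation by $N^\top$ gives $b=0$. Then $a$ lies in the range of $N$, and the second block equation gives $a=0$.

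Condition on all edges meeting $\mathcal C\cup T$. The Schur complement is symmetric, of order at least $n/2$, with independent entries above the diagonal and no off-diagonal atom of mass more than $1-\tau$. By [17, Section 6], such matrices are nonsingular with probability tending to one, uniformly in the entry laws and the diagonal.

So $\tilde A$ is invertible w.h.p. Given $Q=[\mu,\log s]$, the weights $W^{(0)}=\tilde A^{-2}[Q,-Q]$ and $W^{(1)}=[I,-I]^\top$ output $Q$. ∎
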